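\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dtp}[2]{\langle #1, #2\rangle}
\newcommand{\sumT}{\sum_{t=1}^{T}}
\newcommand{\sumTO}{\sum_{t=1}^{T-1}}
\newcommand{\tg}{\tilde{\vec g}}
\newcommand{\alg}{\texttt{OptFPRL}}

\title{On the Dynamic Regret of Following the Pruned Leader:\\ A Short Proof by Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaisen and Iosifidis (2025) introduced Optimistic Follow the Pruned Leader (\alg) and bounded its dynamic regret by $(5.8R+P_T/2)\sqrt{E_T}+H_T$. Here $R$ is the radius of the domain, $P_T$ the path length of the comparators, $E_T$ the cumulative squared prediction error, and $H_T$ an error-weighted path length. We give a half-page proof that uses one summation by parts and one application of Young's inequality. With the same tuning it yields the stronger bound $(5R+P_T/2)\sqrt{E_T}$, in which $H_T$ is absent. The guarantees for their other three regularization strategies follow in a paragraph each. We also show that the printed pruning rule needs a correction in the first slot, and we give the sharp extra term that appears without this correction.
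\end{abstract}

\section{Introduction}
This paper concerns Online Convex Optimization (OCO) with moving comparators \citep{zinkevich}. In each slot $t=1,\dots,T$, a learner commits to a point $\vec x_t$ of a convex set $\X\subset\mathbb R^d$ and then pays $f_t(\vec x_t)$, where the convex cost $f_t$ may be adversarial. For comparators $\vec u_1,\dots,\vec u_T\in\X$, the \emph{dynamic regret} and the \emph{path length} are
\[
\Reg_T\doteq\sumT\big(f_t(\vec x_t)-f_t(\vec u_t)\big),\qquad
P_T\doteq\sumTO d_t,\quad\text{where } d_t\doteq\|\vec u_{t+1}-\vec u_t\|.
\]
Norms are Euclidean, and $a_{1:t}$ stands for $a_1+\dots+a_t$, with $a_{1:0}=0$.

\subsection{Background and Motivation}
An \emph{optimistic} learner sees an untrusted prediction $\tilde f_t$ of the cost before it acts. Given subgradients $\vec g_t\in\partial f_t(\vec x_t)$ and $\tg_t\in\partial\tilde f_t(\vec x_t)$, the quality of the predictions is measured by
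\[
\epsilon_t\doteq\|\vec g_t-\tg_t\|,\qquad E_T\doteq\sumT\epsilon_t^2,\qquad H_T\doteq\sumTO\epsilon_td_t .
\]

Follow the Regularized Leader (FTRL) usually acts on the sum of all past gradients. In that form it can have linear dynamic regret against comparators that move only once \citep{jacobsen}. \citet{mi25} avoid this by \emph{pruning} the sum with vectors normal to $\X$. Their main result (their Theorem 3.1) is that the resulting algorithm, \alg, satisfies
\begin{equation}\label{eq:source}
\Reg_T\le\big(5.8R+\tfrac12P_T\big)\sqrt{E_T}+H_T
\end{equation}
on a domain of radius $R$, without knowledge of $P_T$. In particular, perfect predictions give no regret against any comparators.

Their proof rests on eight lemmas. One is a dynamic version of the strong FTRL lemma, which splits the regret into stability, comparator and regularization terms. Four serve to bound the stability term in two different ways. Two more sum the minimum of these bounds. The last bounds the norm of the pruned sum, which controls the comparator term. We show that the split can be avoided, and with it the separate estimates.

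\subsection{Methodology and Contributions}
Let $\vec p_{1:t}$ be the pruned sum, called the \emph{state}, and let $s_t$ be the total regularization after slot $t$. Pruning forces
\[
\vec p_{1:t}=\vec g_t-\tg_t-s_{t-1}\vec x_t .
\]
This identity appears inside the proof of \citet[Lem.~4.3]{mi25}, who keep only the resulting bound on $\|\vec p_{1:t}\|$. We use the identity itself. Summation by parts writes the linearized regret as a sum of inner products between the state and the change in $\vec x_t-\vec u_t$. We apply Young's inequality to this change as a whole, without separating the learner's movement from the comparator's. The result telescopes.

This proves \eqref{eq:source} with $5$ in place of $5.8$ and without $H_T$. The only outside fact used is the first-order optimality condition. The proof compares no objective values, solves no auxiliary minimization problem, and needs no special treatment of slots with zero regularization. It is given in full in Section~\ref{sec:tools}.

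One qualification is needed. The printed algorithm has a special pruning rule for $t=1$, under which \eqref{eq:source} can fail. We therefore apply the general rule in the first slot too. Appendix~\ref{app:conv} gives a two-slot counterexample for the printed rule, and shows that our proof covers that rule at the sharp additional cost $\dtp{\tg_1}{\vec u_2-\vec u_1}$.

\section{Related Work}
\textbf{Optimism with moving comparators.}
Static bounds in terms of $E_T$ appear in \citet{rakhlin}, and dynamic ones in \citet{jadbabaie}, both for two-step optimistic mirror descent. \citet{joulani} introduced a one-step variant and analyzed its static regret. As \citet[App.~A]{mi25} note, \alg{} can be written in that form. \citet{abdullah} prove dynamic bounds for one-step optimistic gradient descent with vector hints and delays. They too use a Young-type argument to control the interaction between prediction errors and comparator movement. Their update and tuning differ from those of \alg.

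\textbf{Pruning and the state of FTRL.}
Linearizing the constraint to obtain greedy updates from FTRL is discussed by \citet{mcmahan}. Closely related updates are the dual-stabilized mirror descent of \citet{fang} and the centered mirror descent of \citet{jacobsen}, whose Lemma~1 pairs a dual iterate with the comparator increments. \citet{mi26} study less frequent pruning, without predictions, within the FTRL framework. \citet{xie} obtain dynamic bounds for FTRL by discounting. We know of no proof of \eqref{eq:source} other than the original one.

\textbf{Standard devices.}
Applying Young's inequality with the regularization of the next slot, and paying for the mismatch with the size of the domain, is familiar from adaptive optimistic methods \citep{rakhlin,kavis}. The inequality $a^2-b^2\le2a(a-b)$, which we use for tuning, is the step behind the summation lemma of \citet{auer}. Squaring the recursion in Theorem~\ref{thm:4} is the AdaFTRL argument of \citet{orabona}.

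\section{\alg}\label{sec:alg}
The algorithm and all four regularization strategies in this section are due to \citet{mi25}. A strategy supplies a parameter $\sigma_t\ge0$ at the end of slot $t$, and we write $s_t\doteq\sigma_{1:t}$. Each slot $t\ge1$ has three steps.

\textbf{Act.} The learner plays a minimizer $\vec x_t$ over $\X$ of
\begin{equation}\label{eq:update}
F_t(\vec x)\doteq\dtp{\vec p_{1:t-1}}{\vec x}+\frac{s_{t-1}}2\|\vec x\|^2+\tilde f_t(\vec x).
\end{equation}

\textbf{Linearize.} The learner takes any $\vec g_t\in\partial f_t(\vec x_t)$. By the first-order optimality condition \citep[Thms.~3.63 and 3.67]{beck}, there is a subgradient $\tg_t\in\partial\tilde f_t(\vec x_t)$ such that
\begin{equation}\label{eq:opt}
\vec v_t\doteq\vec p_{1:t-1}+s_{t-1}\vec x_t+\tg_t
\qquad\text{satisfies}\qquad
\dtp{\vec v_t}{\vec x_t-\vec u}\le0\quad\forall\vec u\in\X,
\end{equation}
with $\vec v_t=0$ if $\vec x_t$ also minimizes $F_t$ over $\mathbb R^d$. As in the original proof, $\tg_t$ denotes such a subgradient. For a differentiable prediction it is $\nabla\tilde f_t(\vec x_t)$.

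\textbf{Prune.} With $\vec x_t^{\rm uc}$ the minimizer of $F_t$ over $\mathbb R^d$, the learner adds to the state the vector
\begin{equation}\label{eq:prune}
\vec p_t\doteq\vec g_t+\vec g_t^I,\qquad
\vec g_t^I\doteq\begin{cases}-\vec v_t&\text{if }\vec x_t^{\rm uc}\notin\X,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
A slot with $s_{t-1}=0$, where $\vec x_t^{\rm uc}$ need not exist, falls under the first case. This includes $t=1$.

\subsection{Dynamic Regret of \alg}
All results hold in the following setting, which requires no Lipschitz constant.

\textbf{Settings 1.} The set $\X\subset\mathbb R^d$ is nonempty, compact and convex, and lies in the ball of radius $R>0$ about the origin. The costs $f_t$ are convex and subdifferentiable on $\X$, and the predictions $\tilde f_t:\mathbb R^d\to\mathbb R$ are convex. The horizon $T$ and the comparators $\vec u_t\in\X$ are arbitrary. We write $P'_t\doteq2R+P_t$.

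\subsubsection{$P_T$-agnostic Regularization}
The main strategy makes the total regularization proportional to $\sqrt{E_t}$:
\begin{equation}\label{eq:reg1}
\sigma_t=\sigma\big(\sqrt{E_t}-\sqrt{E_{t-1}}\big),\qquad\text{so that}\qquad s_t=\sigma\sqrt{E_t}.
\end{equation}

\begin{theorem}\label{thm:1}
In Settings 1, for every $\sigma>0$, \alg{} with strategy \eqref{eq:reg1} satisfies
\begin{equation}\label{eq:general}
\Reg_T\le\Big(\frac1\sigma+2R\sigma(2R+P_T)\Big)\sqrt{E_T}.
\end{equation}
In particular, $\sigma=1/(4R)$ gives
\[
\Reg_T\le\big(5R+\tfrac12P_T\big)\sqrt{E_T}.
\]
\end{theorem}
\textbf{Remarks.} The value $1/(4R)$ is the original tuning. Since $H_T\ge0$, the theorem implies \eqref{eq:source}.

\subsubsection{Regularization with Known $P_T$}
\begin{theorem}\label{thm:2}
In Settings 1, \alg{} with strategy \eqref{eq:reg1} and $\sigma=1/(2\sqrt{2RP'_T})$ satisfies
\[
\Reg_T\le3.6\sqrt{RP'_TE_T}.
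\]
\end{theorem}
\textbf{Remarks.} The proof of \citet[Thm.~3.2]{mi25} gives $4\sqrt{RP'_TE_T}$ plus $H_T$ and two other non-negative terms. (Their statement prints $2R^2+P_T$ where their proof has $RP'_T=2R^2+RP_T$.)

\subsubsection{Regularization with Observable $P_T$}
Let $q_0\doteq0$, $q_t\doteq\sqrt{E_t/P'_t}$ and $(z)_+\doteq\max(z,0)$. When the path length is observed online, the strategy is
\begin{equation}\label{eq:reg3}
\sigma_t=\sigma\,(q_t-q_{t-1})_+,\qquad\sigma=\frac1{2\sqrt{2R}}.
\end{equation}
\begin{theorem}\label{thm:3}
Let $a_t\doteq\sum_{\tau=1}^t(q_{\tau-1}-q_\tau)_+$ and $A_T\doteq\sumTO a_td_t$. In Settings 1, \alg{} with strategy \eqref{eq:reg3} satisfies
\[
\Reg_T\le5\sqrt{RP'_TE_T}+\sqrt{R/2}\,A_T.
\]
\end{theorem}
\textbf{Remarks.} The bound of \citet[Thm.~3.3]{mi25} has the constant $5.5$, the term $H_T$, and one more non-negative summand in $A_T$.

\subsubsection{Recursive Regularization}
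The last strategy adds regularization in proportion to how suboptimal $\vec x_t$ is for the new state:
\begin{equation}\label{eq:reg4}
\sigma_t=\frac{\delta_t}{8R^2},\qquad
\delta_t\doteq\max_{\vec x\in\X}\Big\{\dtp{\vec p_{1:t}}{\vec x_t-\vec x}+\frac{s_{t-1}}2\big(\|\vec x_t\|^2-\|\vec x\|^2\big)\Big\}\ge0 .
\end{equation}
\begin{theorem}\label{thm:4}
In Settings 1, \alg{} with strategy \eqref{eq:reg4} satisfies
\[
\Reg_T\le\frac{17}{16}\delta_{1:T}+\frac1{8R}\sumTO\delta_{1:t-1}d_t+H_T
\le\big(3.7R+\tfrac12P_T\big)\sqrt{E_T}+H_T.
\]
\end{theorem}
\textbf{Remarks.} This implies both bounds of \citet[Thm.~3.4]{mi25}, whose coefficients $1/(4R)$ and $1$ on the comparator movement are halved here.

\section{A Tool for the Dynamic Regret Analysis}\label{sec:tools}
The following lemma holds for any regularization strategy.

\begin{lemma}\label{lem:main}
In Settings 1, run \alg{} with any $\sigma_t\ge0$. If $b_1,\dots,b_T\ge0$ satisfy $\epsilon_t^2\le2s_tb_t$, then
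\[
\Reg_T\le b_{1:T}+4R^2s_T+2R\sumTO s_td_t .
\]
\end{lemma}

\begin{proof}
If $\vec x_t^{\rm uc}\in\X$ then $\vec v_t=0$, so $\vec p_t=\vec g_t-\vec v_t$ in both cases of \eqref{eq:prune}. By the definition of $\vec v_t$,
\begin{equation}\label{eq:state}
\vec p_{1:t}=\vec g_t-\tg_t-s_{t-1}\vec x_t .
\end{equation}
For the analysis, set $\vec x_{T+1}\doteq\vec u_{T+1}\doteq\vec u_T$ and $\vec y_t\doteq\vec x_{t+1}-(\vec u_{t+1}-\vec u_t)$. Convexity, \eqref{eq:opt}, and summation by parts give, in this order,
\begin{equation}\label{eq:abel}
\Reg_T\le\sumT\dtp{\vec g_t}{\vec x_t-\vec u_t}\le\sumT\dtp{\vec p_t}{\vec x_t-\vec u_t}=\sumT\dtp{\vec p_{1:t}}{\vec x_t-\vec y_t}.
\end{equation}
We bound each summand:
\begin{align*}
\dtp{\vec p_{1:t}}{\vec x_t-\vec y_t}
&\stackrel{(a)}{\le}b_t+\frac{s_t}2\|\vec x_t-\vec y_t\|^2-s_{t-1}\dtp{\vec x_t}{\vec x_t-\vec y_t}\\
&\stackrel{(b)}{=}b_t+\frac{s_t}2\|\vec y_t\|^2-\frac{s_{t-1}}2\|\vec x_t\|^2+\sigma_t\Big(\frac12\|\vec x_t\|^2-\dtp{\vec x_t}{\vec y_t}\Big)\\
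&\stackrel{(c)}{\le}b_t+\Big[\frac{s_t}2\|\vec x_{t+1}\|^2-\frac{s_{t-1}}2\|\vec x_t\|^2\Big]+2Rs_td_t+\frac72R^2\sigma_t .
\end{align*}
Step $(a)$ uses \eqref{eq:state} and Young's inequality $\epsilon_tr\le\sqrt{2s_tb_t}\,r\le b_t+s_tr^2/2$ with $r=\|\vec x_t-\vec y_t\|$. Step $(b)$ expands the square, using $s_t=s_{t-1}+\sigma_t$. Step $(c)$ uses $\|\vec y_t\|\le3R$, which bounds the last parenthesis by $\frac72R^2$ and gives $\|\vec y_t\|^2-\|\vec x_{t+1}\|^2=\dtp{\vec u_t-\vec u_{t+1}}{\vec y_t+\vec x_{t+1}}\le4Rd_t$.

Now sum over $t$. The square brackets telescope to $\frac{s_T}2\|\vec u_T\|^2\le\frac12R^2s_T$, the last terms add up to $\frac72R^2s_T$, and $d_T=0$.
\end{proof}

\subsection{Regret Bound Derivation}
\begin{proof}[Proof of Theorem~\ref{thm:1}]
We have $\sigma^2\epsilon_t^2=s_t^2-s_{t-1}^2\le2s_t\sigma_t$, so Lemma~\ref{lem:main} applies with $b_t=\sigma_t/\sigma^2$. Since $s_t\le s_T=\sigma\sqrt{E_T}$,
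\[
\Reg_T\le\Big(\frac1{\sigma^2}+4R^2+2RP_T\Big)s_T=\Big(\frac1\sigma+2R\sigma(2R+P_T)\Big)\sqrt{E_T}.\qedhere
\]
\end{proof}
This completes the proof of the main theorem. The other three theorems are proved in Appendix~\ref{app:proofs}.

\section{Conclusion}
Pruning determines the state of \alg{} exactly: it is the latest prediction error minus a multiple of the latest action. Inserting this identity into a summation by parts gives the dynamic regret bound in three lines. The hybrid term $H_T$ disappears because the movements of the learner and of the comparator are estimated together.

\begin{thebibliography}{99}
\bibitem[Abdullah et~al.(2026)]{abdullah}
M.~Abdullah, G.~Iosifidis, S.~E. Elayoubi, and T.~Chahed.
Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms. \emph{Journal of Computer and System Sciences}, 64(1), 2002.

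\bibitem[Beck(2017)]{beck}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Fang et~al.(2022)]{fang}
H.~Fang, N.~J.~A. Harvey, V.~S. Portella, and M.~P. Friedlander.
Online mirror descent and dual averaging: Keeping pace in the dynamic case. \emph{JMLR}, 23, 2022. arXiv:2006.02585.

\bibitem[Jacobsen and Cutkosky(2022)]{jacobsen}
A.~Jacobsen and A.~Cutkosky. Parameter-free mirror descent. In \emph{COLT}, 2022. arXiv:2203.00444.

\bibitem[Jadbabaie et~al.(2015)]{jadbabaie}
A.~Jadbabaie, A.~Rakhlin, S.~Shahrampour, and K.~Sridharan.
Online optimization: Competing with dynamic comparators. In \emph{AISTATS}, 2015. arXiv:1501.06225.

\bibitem[Joulani et~al.(2017)]{joulani}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In \emph{ALT}, 2017. arXiv:1709.02726.

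\bibitem[Kavis et~al.(2019)]{kavis}
A.~Kavis, K.~Y. Levy, F.~Bach, and V.~Cevher.
UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. In \emph{NeurIPS}, 2019.

\bibitem[McMahan(2017)]{mcmahan}
H.~B. McMahan. A survey of algorithms and analysis for adaptive online learning. \emph{JMLR}, 18, 2017.

\bibitem[Mhaisen and Iosifidis(2025)]{mi25}
N.~Mhaisen and G.~Iosifidis.
On the dynamic regret of following the regularized leader: Optimism with history pruning. In \emph{ICML}, PMLR 267:43990--44016, 2025. arXiv:2505.22899.

\bibitem[Mhaisen and Iosifidis(2026)]{mi26}
N.~Mhaisen and G.~Iosifidis. Partially lazy gradient descent for smoothed online learning. arXiv:2601.15984, 2026.

\bibitem[Orabona and P\'al(2018)]{orabona}
F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin}
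A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}, 2013.

\bibitem[Xie et~al.(2026)]{xie}
Y.-F. Xie, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou.
Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{\alg{} as Originally Printed}\label{app:conv}
Section~\ref{sec:alg} differs from the pseudocode of \citet{mi25} at three points. At each point we adopt what their proof requires, and we show here that \eqref{eq:source} is false otherwise. The proof of Theorem~\ref{thm:1} does not depend on this appendix.

\subsection{Pruning in the First Slot}
Rule \eqref{eq:prune} gives $\vec g_1^I=-\tg_1$. The printed rule is $\vec g_1^I=-\vec g_1$ if $\epsilon_1=0$, and $\vec g_1^I=0$ otherwise. The two agree when $\epsilon_1=0$ or $\tg_1=0$. In the remaining case the printed rule gives $\vec p_1=\vec g_1$, which need not satisfy the bound $\|\vec p_1\|\le\epsilon_1$ asserted in their Lemma~4.3.

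Our proof covers the printed rule as well. Suppose $\epsilon_1>0$, so that $\vec p_1=\vec g_1$. Then \eqref{eq:abel} still holds, and so does \eqref{eq:state} for $t\ge2$. At $t=1$ the right side of \eqref{eq:state} gains the term $\tg_1$. Since $\vec v_1=\tg_1$, condition \eqref{eq:opt} bounds its contribution to \eqref{eq:abel}:
\[
\dtp{\tg_1}{\vec x_1-\vec y_1}=\dtp{\vec v_1}{\vec x_1-\vec x_2}+\dtp{\tg_1}{\vec u_2-\vec u_1}\le\dtp{\tg_1}{\vec u_2-\vec u_1}.
\]
Lemma~\ref{lem:main} and Theorems~\ref{thm:1}--\ref{thm:3} therefore hold with this one term added. For $\sigma=1/(4R)$,
\begin{equation}\label{eq:printed}
\Reg_T\le\big(5R+\tfrac12P_T\big)\sqrt{E_T}+\dtp{\tg_1}{\vec u_2-\vec u_1}.
\end{equation}

The added term is necessary. Take $\X=[-1,1]$, $R=1$, $T=2$, $\eta>0$, and
\[
\tilde f_1(x)=x,\qquad f_1(x)=(1+\eta)x,\qquad\tilde f_2(x)=f_2(x)=-x,\qquad(u_1,u_2)=(-1,1).
\]
Then $x_1=-1$, $s_1=\eta/4$, and the printed rule gives $p_1=1+\eta$. Hence $F_2(x)=\eta x+\eta x^2/8$, so $x_2=-1$ and $\Reg_2=2$. The right side of \eqref{eq:source} is $8.8\eta$, which is less than $2$ for $\eta\le1/5$. The right side of \eqref{eq:printed} is $6\eta+2$, which is tight as $\eta\to0$.

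\subsection{Update Rule}
The original update equation and analysis use the constrained minimizer of \eqref{eq:update}, as we do. The pseudocode instead projects $\vec x_t^{\rm uc}$ onto $\X$. The two coincide for affine predictions and $s_{t-1}>0$, but not in general. Let $\X=[-1,1]\times\{0\}$ and $f_t(a,b)=\tilde f_t(a,b)=\sqrt{1+(a-b)^2+(b-1)^2}$. Then $E_2=0$ and $F_2=f_2$. Projecting the unconstrained minimizer $(1,1)$ gives the point $(1,0)$, of cost $\sqrt3$, while the comparator $(0,0)$ has cost $\sqrt2$.

\subsection{Subgradient of the Prediction}
The pseudocode allows any $\tg_t\in\partial\tilde f_t(\vec x_t)$, while the original analysis uses the one from the optimality condition. To see that the choice matters, let $\X=[-1,1]$, $\tilde f_1(x)=|x|$ and $f_1(x)=x$. Then $x_1=0$. The choice $\tilde g_1=1$, which violates \eqref{eq:opt}, gives $E_1=0$, although the regret against $u_1=-1$ is $1$.

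\section{Missing Proofs for Section 3}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:2}}
Substituting $\sigma=1/(2\sqrt{2RP'_T})$ into \eqref{eq:general} gives $\Reg_T\le\frac52\sqrt{2RP'_TE_T}$, and $\frac52\sqrt2<3.6$. \qed

\subsection{Proof of Theorem~\ref{thm:3}}
Let $M\doteq\sqrt{2RP'_TE_T}$ and $\Delta_t\doteq\sqrt{E_t}-\sqrt{E_{t-1}}$. Since $(z)_+=z+(-z)_+$, we have $s_t=\sigma(q_t+a_t)$. We bound the three terms of Lemma~\ref{lem:main} in turn.

First, $s_t\ge\sigma\sqrt{E_t/P'_T}$ and $\epsilon_t^2\le2\sqrt{E_t}\,\Delta_t$. We may thus take $b_t=\sqrt{P'_T}\,\Delta_t/\sigma$, and then $b_{1:T}=2M$.

Second, $P'_t$ is non-decreasing and at least $2R$, so $(q_t-q_{t-1})_+\le\Delta_t/\sqrt{2R}$. Hence $4R^2s_T\le R\sqrt{E_T}\le M/2$.

Third, $P_{t+1}\le P'_t$ gives $d_t=P_{t+1}-P_t\le2\sqrt{P'_t}\,(\sqrt{P_{t+1}}-\sqrt{P_t})$. Hence $\sumTO q_td_t\le2\sqrt{E_TP_T}$, and
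\[
2R\sumTO s_td_t=\sqrt{R/2}\,\Big(\sumTO q_td_t+A_T\Big)\le M+\sqrt{R/2}\,A_T .
\]
The total is $\frac72M+\sqrt{R/2}\,A_T$, and $\frac72\sqrt2<5$. \qed

\subsection{Proof of Theorem~\ref{thm:4}}
In \eqref{eq:abel}, write $\vec x_t-\vec y_t=(\vec x_t-\vec x_{t+1})+(\vec u_{t+1}-\vec u_t)$. Bound the first part by taking $\vec x=\vec x_{t+1}$ in \eqref{eq:reg4} and using $s_{t-1}\le s_t$, and the second part by \eqref{eq:state}:
\[
\dtp{\vec p_{1:t}}{\vec x_t-\vec y_t}\le\delta_t+\Big[\frac{s_t}2\|\vec x_{t+1}\|^2-\frac{s_{t-1}}2\|\vec x_t\|^2\Big]+(\epsilon_t+Rs_{t-1})\,d_t .
\]
Summing over $t$, with $s_t=\delta_{1:t}/(8R^2)$, proves the first inequality.

By \eqref{eq:state}, the expression maximized in \eqref{eq:reg4} equals $\dtp{\vec g_t-\tg_t}{\vec x_t-\vec x}-\frac{s_{t-1}}2\|\vec x_t-\vec x\|^2$. Hence $\delta_t\le2R\epsilon_t$ and $2s_{t-1}\delta_t\le\epsilon_t^2$, so
\[
(\delta_{1:t})^2-(\delta_{1:t-1})^2=\delta_t^2+16R^2s_{t-1}\delta_t\le12R^2\epsilon_t^2 .
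\]
Therefore $\delta_{1:t}\le\sqrt{12}\,R\sqrt{E_t}$. The second inequality follows because $\frac{17}{16}\sqrt{12}<3.7$ and $\frac18\sqrt{12}<\frac12$. \qed

\end{document}
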